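# Detecting Infeasibility in Linear Programming Is P-Complete Even under Entrywise Relative Perturbations of Size 1/log N

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study systems of linear inequalities whose status, feasible or infeasible, is unchanged when each coefficient is multiplied by its own factor between $1/\lambda$ and $\lambda$. The coefficients are nonzero integers bounded by a polynomial in $N$, the total number of rows and columns. We prove that deciding the status is P-complete under logarithmic-space reductions for $\lambda=1+1/\log N$. Under reductions of quasi-polynomial size, it remains hard for P when $\lambda$ is any constant, and even when $\lambda=2^{(\log N)^{1-\gamma}}$ for fixed $0<\gamma<1$. For $\lambda=N$ it is in NC. Consequently, unless P = NC, no method whose iterations are computable in NC detects infeasibility in a number of iterations polynomial in $\log N$ and $1/(\lambda-1)$. This includes the homogeneous and self-dual algorithms, and shows that the parallel bounds for packing and covering problems do not extend to coefficients of both signs.

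**Key words:** Linear programming, infeasibility detection, homogeneous linear feasibility model, componentwise condition, P-completeness.

## 1 Introduction

Consider the linear feasibility problem

$$(LF)\qquad Ax\ge e,\quad x\ge 0,$$

where $e$ is the vector of ones. Slack variables and a zero objective turn it into a linear program in standard form. Let $N$ be the number of rows plus the number of columns of $A$. We call (LF) *admissible* if every entry of $A$ is a nonzero integer of absolute value at most $N^9$. Logarithms are to base 2.

A *$\lambda$-neighbor* of (LF) is obtained by multiplying each entry of $A$ and of the right-hand side by its own factor from $[1/\lambda,\lambda]$. This is the componentwise notion of perturbation of Oettli and Prager [18]. We call (LF) *$\lambda$-stable* if its $\lambda$-neighbors are all feasible or all infeasible. We study the promise problem

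$$\mathrm{DETECT}(\lambda):\quad\text{given an admissible, }\lambda\text{-stable system (LF), decide whether it is feasible.}$$

Xu, Hung and Ye [23] simplified and implemented the homogeneous and self-dual algorithm of Ye, Todd and Mizuno [24], which detects infeasibility in $O(\sqrt nL)$ iterations. On the infeasible NETLIB problems their code needed between 4 and 44 iterations. The largest count came from CPLEX2, which has only 221 columns but is almost feasible. A problem with over ten thousand columns needed 10. This suggests that the work depends mainly on the distance to feasibility, and hardly on the dimension. Is there an algorithm for which this is a theorem? In particular, can every $(1+\delta)$-stable system be decided in $(\delta^{-1}\log N)^{O(1)}$ iterations? The question also matters for parallel first-order solvers built on the homogeneous model [13].

Bounds of this form are known in two cases. One is a margin of $\delta$ times the *largest* coefficient, where methods for matrix games apply [7]. The other is nonnegative data, that is, packing and covering constraints, where the bound does not depend on the range of the coefficients. See Luby and Nisan [14], Young [25], and recently Diakonikolas and Kornowski [4]. For general data, interior-point bounds in terms of condition numbers retain a factor $\sqrt N$ [19].

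On the negative side, linear programming is P-complete [5]. So is approximating its optimum subject to exact feasibility [16][20], and so is solving packing problems exactly [22]. These reductions simulate a circuit gate by gate, and errors in the data accumulate along the circuit. They do not address systems with polynomially bounded dense data that are stable at inverse logarithmic distance.

We answer the question negatively, assuming P $\ne$ NC. Our results are the following.

- DETECT$(1+1/\log N)$ is P-complete under logarithmic-space reductions.
- For fixed $0<\gamma<1$, DETECT$(2^{(\log N)^{1-\gamma}})$ is hard for P under polylogarithmic-space reductions. The same holds for every constant $\lambda$.
- DETECT$(N)$ is in NC.
- Both hardness results hold for approximating von Neumann's growth factor [17] of two positive matrices with polynomially bounded integer entries.

The closest earlier work is in complexity theory. Feige and Kilian [6] showed that exponential time has short refereed games, using a search for a faulty step together with hidden evaluations of polynomials; see also Kol and Raz [10]. Such games are linear programs [11]. Scaled down to polynomial time they have quasi-polynomial size, and we expect that a statement like our second result could also be extracted from them. Kalai, Raz and Regev [8] used no-signaling proofs [9] to obtain quasi-polynomial hardness of approximate optimization over a fixed polytope.

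We borrow the search from [6][10], the coordinate-by-coordinate polynomial test from the sum-check protocol [15], the choice of a small field from [2], and variables indexed by pairs from [9][21]. To our knowledge, the polynomial-size reduction is new. It keeps the entire history of a search in $O(\log N)$ bits, and it obtains a contradiction from the symmetry between two searches.

## 2 A homogeneous linear feasibility model for a circuit

Fix an integer $m\ge2$, a number $\Lambda\ge1$, and a prime

$$p\ \ge\ 40\,m^4\Lambda^{6m+3}. \tag{1}$$

Let $\mathbb F$ be the field with $p$ elements. Consider a Boolean circuit with $m^m$ gates, named by the words of length $m$ over $\{0,\dots,m-1\}$ and ordered lexicographically. Each gate is a constant or the NAND of two earlier gates, and the last gate is the output. Evaluating such circuits is P-complete [12]. For a gate $g$, write $g_l$ for its $l$-th letter and $g|l$ for its prefix of length $l$.

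Each gate $i$ has a set $\Sigma_i\subset\mathbb F$ of *symbols*. For a constant gate, $\Sigma_i$ contains only that constant. For a NAND gate, $\Sigma_i=\{0,1,2,3\}$, and a symbol encodes the two input bits. In either case a symbol determines an output bit. Let $v_i\in\Sigma_i$ be the true symbol of gate $i$.

For $f=(f_0,\dots,f_{m-1})\in\mathbb F^m$, put

$$f(r)=\sum_{j<m}f_jr^j,\qquad f_{<j}(r)=\sum_{t<j}f_tr^t.$$

Given a *key* $z\in\mathbb F^m$, define a checksum $h_u(z)$ for each word $u$ of length $l\le m$. If $l=m$, let $h_u(z)=v_u$. Otherwise let

$$f^{u,z}=\big(h_{u0}(z),\dots,h_{u(m-1)}(z)\big),\qquad h_u(z)=f^{u,z}(z_{l+1}).$$

Then $h_u(z)$ depends only on $w=(z_{l+1},\dots,z_m)$, and we also write it as $h_u(w)$. The vector $f^{u,z}$ depends only on $(z_{l+2},\dots,z_m)$. The true symbols and checksums are used in the proofs, but not in the construction.

Informally, a solution of our model asserts values for the checksums. If it asserts a false value, we repeatedly descend to the first subblock whose asserted checksum is false, and arrive at a gate with a false symbol. The model forces a second search, under an independent key, to end almost always at an earlier gate. This is impossible, since the two searches play symmetric roles.

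**Nodes and flows**

There are three kinds of *nodes*.

1. The *origin* $o$.
2. *States.* A state of level 0 is a pair $(z,a)\in\mathbb F^m\times\mathbb F$. It has key $z$, value $a$, and the empty word as address. A state $\sigma$ of level $l<m$ and address $u$ has *children* $(\sigma,j,s,c,a)$, where $0\le j<m$ and $s,c,a\in\mathbb F$. Such a child has level $l+1$, the same key, address $uj$, and value $a$. If $l+1=m$, we require $a\in\Sigma_{uj}$ and call the child a *leaf*.
3. *Expansions.* Let $\sigma$ have level $l<m$, key $z$ and address $u$. An expansion is a pair $(\sigma,f)$, with $f\in\mathbb F^m$, such that $f(z_{l+1})$ is the value of $\sigma$. If $l+1=m$, we require $f_j\in\Sigma_{uj}$ for all $j$. The expansion has key $z$, and it *feeds* the $mp$ children $(\sigma,j,s,f_{<j}(s),f_j)$.

Thus a child retains only two field elements derived from $f$. This is what keeps the model small.

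The *flow equations* for a real vector $\xi$ indexed by the nodes are

$$p^m\sum_{a}\xi(z,a)=\xi(o)\qquad\text{for each key } z, \tag{2}$$

$$\sum_f\xi(\sigma,f)=\xi(\sigma)\qquad\text{for each state }\sigma\text{ that is not a leaf}, \tag{3}$$

$$\sum_{(\sigma,f)\text{ feeds }\sigma'}\xi(\sigma,f)=p\,\xi(\sigma')\qquad\text{for each state }\sigma'\text{ of positive level}. \tag{4}$$

The model has a variable $X(\alpha,\beta)=X(\beta,\alpha)$ for each unordered pair of nodes, possibly equal. For every node $\alpha$, we impose (2)–(4) on $\xi=X(\alpha,\cdot)$. The homogeneous variable is $\tau=X(o,o)$.

**Reports and conflicts**

A state $(z,a)$ of level 0 *reports* $a$ for the empty word. An expansion $(\sigma,f)$, where $\sigma$ has address $u$, reports $f_j$ for the word $uj$, for each $j$.

A *claim* is the origin or a leaf. Let $g$ be a gate and $b\in\Sigma_g$. The origin *conflicts* with $(g,b)$ if $g$ is the last gate and $b$ has output 0. A leaf with address $i$ and value $a$ conflicts with $(g,b)$ if $g$ is an input of $i$ and the output of $b$ differs from the corresponding bit of $a$.

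Fix a claim $\alpha$ and a gate $g$; we suppress these two indices. For $0\le l\le m$, $w\in\mathbb F^{m-l}$ and $b\in\mathbb F$, introduce a variable $V_l(w,b)$. Let $Y_l(w,b)$ denote the sum of $X(\alpha,\beta)$ over all nodes $\beta$ that report $b$ for $g|l$ and whose key ends in $w$. Impose

$$Y_0(z,b)\le V_0(z,b), \tag{5}$$

$$Y_l(w,f_{g_l})+\sum_{r\in\mathbb F}V_{l-1}\big((r,w),f(r)\big)\le V_l(w,f_{g_l})\qquad(1\le l\le m,\ f\in\mathbb F^m), \tag{6}$$

$$p\,V_m(b)\le4m^4\,X(\alpha,o)\qquad\text{whenever }\alpha\text{ conflicts with }(g,b). \tag{7}$$

In (7) the word $w$ is empty. These constraints are included for every $\alpha$ and $g$. Finally, require

$$\text{every variable other than }\tau\text{ to be at most }(m+1)\tau. \tag{8}$$

Write each equation as two inequalities, and collect the variables in a vector $x$. Without moving terms from one side to the other, the model takes the form

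$$(HCF)\qquad Bx\le Cx,\quad x\ge0.$$

Let $N$ be its total number of rows and columns.

**Theorem 1.** *Suppose that (1) holds.*

i. *$B$ and $C$ are nonnegative integer matrices with disjoint supports and entries at most $p^m$. We have $p^m\le N\le p^{O(m)}$, and the matrices can be written down from the circuit in work space $O(m\log p)$.*

ii. *If the circuit outputs 1, then (HCF) has a solution with $\tau=1$.*

iii. *If the circuit outputs 0, then any $x\ge0$ and $\omega\ge0$ with*

$$Bx\le\Lambda Cx+\omega e \tag{9}$$

*satisfy $e^Tx\le N^6\omega$.*

**Proof of i and ii.** Every node, variable and row is named by $O(m)$ integers smaller than $p$. The validity of a name, and the coefficient of a variable in a row, are determined by evaluating polynomials of degree less than $m$ modulo $p$ and by inspecting gates. No variable occurs twice in a row. This proves i.

For ii, call $(z,a)$ *true* if $a=h_\emptyset(z)$. Call a child $(\sigma,j,s,c,a)$ of a state with key $z$ and address $u$ true if $\sigma$ is true, $c=f^{u,z}_{<j}(s)$ and $a=h_{uj}(z)$. Set $\xi(o)=1$. For each true state $\sigma$ of level $l$, set $\xi(\sigma)=p^{-m-l}$, and give the same weight to $(\sigma,f^{u,z})$ if $l<m$. All other weights are zero. Then $\xi$ satisfies (2)–(4). Put $X(\alpha,\beta)=\xi(\alpha)\xi(\beta)$.

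Fix $\alpha$ and $g$, and let $\mu=\xi(\alpha)$. Then $Y_l(w,b)$ equals $\mu p^{l-m}$ if $b=h_{g|l}(w)$, and is zero otherwise. Define

$$V_l(w,b)=\mu p^{l-m}\cdot\begin{cases}l+1&\text{if } b=h_{g|l}(w),\\ m(l+1)^2/p&\text{otherwise.}\end{cases}$$

The second factor is at most 1 by (1), so (5) and (8) hold.

To check (6), measure both sides in units of $\mu p^{l-m}$. If $f_{g_l}=h_{g|l}(w)$, the left side is at most $1+l$, as required. Otherwise $f$ differs from the true coefficient vector, so $f(r)=h_{g|(l-1)}(r,w)$ for fewer than $m$ values of $r$. The left side is then at most $ml/p+ml^2/p\le m(l+1)^2/p$.

Constraint (7) is trivial if $\mu=0$. If $\mu>0$, then $\alpha$ is a true leaf or the origin. Since the circuit outputs 1, a conflict with $(g,b)$ implies $b\ne v_g$ in both cases. Hence $pV_m(b)=m(m+1)^2\mu\le4m^4\mu$. □

## 3 The stability of the model

We now prove part iii. Let $x\ge0$ satisfy (9), and put

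$$D=\Lambda^{2m+1},\qquad \varepsilon=4m^4/p,\qquad \theta=m^2/p,\qquad \zeta=N\omega.$$

By (1),

$$10\,\varepsilon D^3\le1,\qquad 2m\theta\le\varepsilon,\qquad(1+\theta)^m\le2. \tag{10}$$

We use one observation throughout. If adding distinct rows of (HCF), with weights in $[0,1]$, gives the inequality $S\le S'$, then $x$ satisfies $S\le\Lambda S'+\zeta$.

Call a state $(z,a)$ *tracked* if $a\ne h_\emptyset(z)$. Call a child $(\sigma,j,s,c,a)$ of a state with key $z$ and address $u$ tracked if

$$\sigma\text{ is tracked},\qquad c=f^{u,z}_{<j}(s),\qquad a\ne h_{uj}(z).$$

The first lemma shows that the tracked states behave almost like a single search, even though the vectors $f$ are forgotten.

**Lemma 2.** *Let $(\sigma,f)$ be an expansion of a tracked state with key $z$ and address $u$. Then $f\ne f^{u,z}$. Let $j_0$ be the first index at which they differ. Among the children fed by $(\sigma,f)$, the $p$ children with $j=j_0$ are tracked, and at most $m^2$ others are tracked.*

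**Proof.** If $f=f^{u,z}$, the value of $\sigma$ would be $h_u(z)$, and $\sigma$ would not be tracked.

For $j<j_0$, the value $f_j$ is true, so the child is not tracked. For $j=j_0$, the value is false and $f_{<j}=f^{u,z}_{<j}$, so the child is tracked for every $s$. For $j>j_0$, the polynomial $f_{<j}-f^{u,z}_{<j}$ is nonzero and has fewer than $m$ roots. The child can be tracked only if $s$ is one of them. □

Fix a claim $\alpha$ and a gate $g$, and write $\xi=X(\alpha,\cdot)$. Let $L$ be the total $\xi$-weight of the tracked leaves. Let $L^{>g}$ be the weight of the tracked leaves whose address comes after $g$. Define

$$R_l=\sum_{w\in\mathbb F^{m-l}}Y_l\big(w,h_{g|l}(w)\big),\qquad R=\sum_{l=0}^mR_l.$$

Thus $R_l$ is the weight of the nodes that report the true checksum for $g|l$.

**Lemma 3.** *For every claim $\alpha$ and gate $g$,*

$$\xi(o)\le D\,(R+L+3m\zeta), \tag{11}$$

$$L^{>g}\le D\,\big(R+\varepsilon\,\xi(o)+4m\zeta\big). \tag{12}$$

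**Proof.** Let $T_l$ be the weight of the tracked states of level $l$, and let $E_l$ be the weight of their expansions. Averaging (2) over the keys gives

$$\xi(o)\le\Lambda(R_0+T_0)+\zeta,\qquad T_0\le\Lambda\,\xi(o)+\zeta.$$

Adding (3) over the tracked states of level $l$ gives

$$T_l\le\Lambda E_l+\zeta,\qquad E_l\le\Lambda T_l+\zeta.$$

Now add (4), with weight $1/p$, over the tracked states of level $l+1$. Only expansions of tracked states occur, and by Lemma 2 each occurs between $p$ and $p+m^2$ times. Hence

$$E_l\le\Lambda T_{l+1}+\zeta,\qquad T_{l+1}\le\Lambda(1+\theta)E_l+\zeta.$$

Since $T_m=L$, chaining the first inequalities of these three pairs proves (11). Chaining the second inequalities and using (10) gives

$$E_l\le2\Lambda^{2l+2}\big(\xi(o)+2m\zeta\big),\qquad0\le l<m. \tag{13}$$

Let $U_l$ be the weight of the tracked states of level $l$ whose address comes after $g|l$, and let $E'_l$ be the weight of their expansions. Then $U_0=0$ and $U_m=L^{>g}$. By (3), $E'_l\le\Lambda U_l+\zeta$.

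Add (4), with weight $1/p$, over the states counted in $U_{l+1}$. In the notation of Lemma 2, the children with $j\ne j_0$ account for at most $\theta E_l$ on the side of the expansions. Suppose that the children of $(\sigma,f)$ with $j=j_0$ are counted. Then there are two possibilities.

- The address of $\sigma$ comes after $g|l$. The expansion is then counted in $E'_l$.
- The address of $\sigma$ equals $g|l$, and $j_0>g_{l+1}$. Then $f_{g_{l+1}}$ is true, so the expansion is counted in $R_{l+1}$.

Therefore $U_{l+1}\le\Lambda(E'_l+R_{l+1}+\theta E_l)+\zeta$. With (13), this gives

$$U_{l+1}\le\Lambda^2U_l+\Lambda R_{l+1}+2\theta\Lambda^{2l+3}\big(\xi(o)+2m\zeta\big)+2\Lambda\zeta.$$

Multiplying by $\Lambda^{2(m-1-l)}$ and summing over $l$, we obtain

$$U_m\le D\big[R+2m\theta\,(\xi(o)+2m\zeta)+2m\zeta\big].$$

Since $2m\theta\le\varepsilon\le1$, this proves (12). □

**Lemma 4.** *If $\alpha$ conflicts with $(g,v_g)$, then*

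$$\xi(o)\le DL+D^2\big(\varepsilon\,\xi(o)+6m\zeta\big), \tag{14}$$

$$L^{>g}\le D^2\big(2\varepsilon\,\xi(o)+7m\zeta\big). \tag{15}$$

**Proof.** Put $W_l=\sum_wV_l(w,h_{g|l}(w))$. From (5), $R_0\le\Lambda W_0+\zeta$.

For $l\ge1$ and each $w\in\mathbb F^{m-l}$, take the row (6) with $f=f^{g|(l-1),z}$, where $z$ is any key ending in $w$. This $f$ depends only on $w$. It satisfies $f_{g_l}=h_{g|l}(w)$ and $f(r)=h_{g|(l-1)}(r,w)$ for every $r$. Adding these rows gives

$$R_l+W_{l-1}\le\Lambda W_l+\zeta.$$

By induction, $R_0+\dots+R_l\le\Lambda^{l+1}(W_l+(l+1)\zeta)$. Row (7) with $b=v_g$ gives $W_m\le\Lambda\varepsilon\,\xi(o)+\zeta$. Hence

$$R\le\Lambda^{m+2}\big(\varepsilon\,\xi(o)+(m+2)\zeta\big)\le D\big(\varepsilon\,\xi(o)+3m\zeta\big).$$

Substituting this into (11) and (12) proves the lemma. □

**Proof of Theorem 1, iii.** Let $\mathcal T$ be the set of tracked leaves, so that $|\mathcal T|\le N$. Put

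$$T=\sum_{\sigma\in\mathcal T}X(\sigma,o),\qquad J=\sum_{\sigma\in\mathcal T}\ \sum_{\sigma'\in\mathcal T}X(\sigma,\sigma').$$

Let $i(\sigma)$ be the address of $\sigma\in\mathcal T$. The value of $\sigma$ is a symbol of this gate other than the true one. So $i(\sigma)$ is a NAND gate, and one of the two encoded input bits is false. Hence $\sigma$ conflicts with $(g(\sigma),v_{g(\sigma)})$ for some gate $g(\sigma)<i(\sigma)$, and Lemma 4 applies to this pair.

By the symmetry of $X$, the terms with $i(\sigma')\ge i(\sigma)$ make up at least half of $J$. Each of these terms has $i(\sigma')>g(\sigma)$. Summing (15) over $\alpha=\sigma\in\mathcal T$ therefore gives

$$J\le2D^2(2\varepsilon T+7mN\zeta).$$

Summing (14) in the same way gives

$$T\le DJ+D^2(\varepsilon T+6mN\zeta)\le5\varepsilon D^3T+20mD^3N\zeta.$$

By (10), $T\le40mD^3N\zeta$.

Since the circuit outputs 0, the origin conflicts with the true symbol of the last gate. For $\alpha=o$ we have $\xi(o)=\tau$ and $L=T$. Thus (14) yields

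$$\tau\le DT+D^2(\varepsilon\tau+6m\zeta)\le\tau/2+46mD^4N\zeta.$$

By (1), $92mD^4\le p^2\le N^2$, so $\tau\le N^4\omega$. By (8), every other variable is at most $\Lambda(m+1)\tau+\omega\le N^5\omega$. Hence $e^Tx\le N^6\omega$. □

The simulated circuit may have depth close to $m^m$, yet the proof loses only a factor $\Lambda^{O(m)}$. This is why the reduction tolerates errors of relative size $1/m$.

## 4 The complexity of infeasibility detection

We can now state the main result.

**Theorem 5.**

i. *DETECT$(1+1/\log N)$ is P-complete under logarithmic-space reductions.*

ii. *For every fixed $0<\gamma<1$, each problem in P reduces to DETECT$(2^{(\log N)^{1-\gamma}})$ in polylogarithmic space. The same holds for DETECT$(\lambda)$ with any constant $\lambda>1$.*

iii. *DETECT$(N)$ is in NC.*

All three problems can be solved in polynomial time by linear programming. The rest of this section proves the remaining assertions.

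**Constructing a stable system**

Take a circuit with $n$ gates. Let $m\ge2$ be the least integer with $m^m\ge n$, and add constant gates at the front to reach $m^m$ gates. Then $m\log m=O(\log n)$.

Let $\lambda>1$ be such that $m^2\lambda^2$ is an integer. Construct (HCF) with $\Lambda=\lambda^4$ and a prime satisfying (1). Let $E$ be the matrix of ones with the shape of $B$, and set

$$q=m^2N^7,\qquad A=q(\lambda^2C-B)+E.$$

The supports of $B$ and $C$ are disjoint, so the entries of $A$ are nonzero integers. Their absolute values are at most $m^2\lambda^2N^8+1\le N^9$, because $40m^2\lambda^2\le p\le N$. Thus (LF) is admissible.

Let $A'x\ge b'$ be any $\lambda$-neighbor. Then $b'>0$. Considering the positive and negative entries separately gives

$$q\lambda(C-B)+\lambda^{-1}E\ \le\ A'\ \le\ q\lambda^3C-q\lambda^{-1}B+\lambda E. \tag{16}$$

If the circuit outputs 1, take $x$ from Theorem 1, ii. By (16), $A'x\ge\lambda^{-1}e$, so $\lambda^2x$ is feasible for the neighbor.

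Suppose that the circuit outputs 0 and the neighbor has a solution. That solution is nonzero, so after scaling we have $x\ge0$, $e^Tx=1$ and $A'x\ge0$. By (16),

$$Bx\le\lambda^4Cx+(\lambda^2/q)\,e.$$

Theorem 1, iii now gives $1\le N^6\lambda^2/q<1$, a contradiction.

Hence (LF) is $\lambda$-stable, and it is feasible exactly when the circuit outputs 1. It is constructed in space $O(m\log p)$.

**Choosing parameters $\lambda$ and $p$**

For part i, take $\lambda=1+1/m$. Then $\Lambda^{6m+3}\le\lambda^{30m}\le3^{30}$. Let $p$ be the least prime above $40\cdot3^{30}m^4$. By Bertrand's postulate $p=O(m^4)$, and it can be found by trial division. The work space is $O(m\log m)=O(\log n)$. Since $N\ge p^m\ge2^m$, we have $1+1/\log N\le\lambda$. This proves i.

For part ii, fix an integer $t$ with $(t+2)(1-\gamma)<t$. Take $\lambda=2^{m^t}$ and the least prime satisfying (1). Both $\log N$ and the work space are $O(m^{t+2})$, which is polylogarithmic in $n$. Once $m$ exceeds a constant, as we may arrange by padding,

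$$(\log N)^{1-\gamma}\le m^t=\log\lambda.$$

For large $m$, this $\lambda$ also exceeds any prescribed constant. This proves ii.

**An algorithm for $\lambda=N$**

Part iii uses a value iteration of the kind familiar for tropical inequalities [1]. We may assume $N\ge5$. Write $A=A^+-A^-$ in positive and negative parts. Starting from $x^0=e$, compute

$$x^{r+1}_j=\min\Big\{x^r_j,\ \min_{i:\,a_{ij}<0}\frac{(A^+x^r)_i}{|a_{ij}|}\Big\}$$

for $K=\lceil\log(4N^{11})\rceil$ steps. Answer "feasible" exactly when $\max_jx^K_j=1$. The iterates have a common denominator of polynomial length, namely $(\prod_{i,j}|a_{ij}|)^K$. Hence the computation is in NC.

If (LF) is feasible, scale a solution to obtain $x^*\ge0$ with $\max_jx^*_j=1$ and $A^-x^*\le A^+x^*$. By induction, $x^r\ge x^*$ for all $r$, so the answer is "feasible".

Conversely, suppose that $\max_jx_j^K=1$, and let $\bar x=\sum_{r=1}^K2^rx^r$. Since $A^-x^{r+1}\le NA^+x^r$, we have

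$$A^-\bar x\le2NA^+(\bar x+e).$$

Admissibility gives

$$2NA^+e\le2N^{11}e\le2^{K-1}e\le\tfrac12(A^++A^-)\bar x.$$

It follows that $A^-\bar x\le(4N+1)A^+\bar x$ and $A^+\bar x>0$. As $4N+1<N^2$, we obtain $(NA^+-N^{-1}A^-)\bar x>0$. So one $N$-neighbor is feasible, and by stability so is (LF). This completes the proof of Theorem 5. □

## 5 Consequences for algorithms

Call an iterative method *NC-iterative* if its state has polynomially bounded bit length, and its initialization, iteration and stopping test are each computable in uniform NC. Matrix–vector products, ratio tests and the solution of linear systems [3] are all in NC. Thus the algorithms of [23][24], run with polynomially many bits, are NC-iterative. This remains true for any NC rule that chooses the initial point, the centering parameter, the correctors or the step sizes.

**Corollary 6.** *Consider an NC-iterative method that decides admissible systems (LF).*

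i. *If it needs $(\delta^{-1}\log N)^{O(1)}$ iterations on $(1+\delta)$-stable systems, for $0<\delta\le1$, then P = NC.*

ii. *If it needs $N^{o(1)}\delta^{-O(1)}$ iterations on these systems, then every problem in P has circuits of polynomial size and depth $n^{o(1)}$.*

iii. *If it needs $(\log N)^{O(1)}$ iterations on 2-stable systems, then PSPACE = EXP.*

**Proof.** For i and ii, apply the reduction of Theorem 5, i, which is computable in NC, and unroll the iterations. Here $N=n^{O(1)}$ and $\delta=1/\log N$.

For iii, the method decides DETECT$(2)$ in polylogarithmic space. By Theorem 5, ii, every problem in P is then decidable in polylogarithmic space. Padding gives PSPACE = EXP. □

The corollary also applies to methods that only promise the correct status of *some* system within the stated relative distance of the input. On a stable system, that is the status of the input itself.

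The hard systems are not exponentially ill-conditioned in the normwise sense either. Since their entries have absolute value at least 1, changing each entry by at most $\delta/2$ produces a $(1+\delta)$-neighbor when $\delta\le1$. Their normwise relative distance to a change of status is therefore at least $N^{-O(1)}$.

The same model applies to a classical optimization problem. For positive matrices $\hat B$ and $\hat C$ of equal shape, von Neumann's growth factor [17] is

$$\rho=\max\{\,t:\ \hat Cx\ge t\hat Bx\text{ for some nonzero }x\ge0\,\}.$$

When $\hat B$ is the matrix of ones, this is the value of a positive matrix game. In that case it can be approximated within a factor $1+1/\log N$ in NC [14].

**Corollary 7.** *Let $\hat B$ and $\hat C$ have integer entries in $[1,N^9]$, where $N$ is the number of rows plus the number of columns. Distinguishing $\rho\ge1$ from $\rho<1/\lambda$ is P-complete for $\lambda=1+1/\log N$. For constant $\lambda>1$, and for $\lambda=2^{(\log N)^{1-\gamma}}$ with fixed $0<\gamma<1$, it is hard for P under polylogarithmic-space reductions.*

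**Proof.** Use the parameters of Section 4, and put $\hat B=qB+E$ and $\hat C=qC+E$. If the circuit outputs 1, then $\rho\ge1$ by Theorem 1, ii.

If $\rho\ge1/\Lambda$, some $x\ge0$ with $e^Tx=1$ satisfies (9) with $\omega=\Lambda/q<N^{-6}$. By Theorem 1, iii, the circuit then cannot output 0. Finally, testing $\rho\ge1$ is a linear feasibility problem, so it is in P. □

The iteration bounds excluded by Corollary 6 are excluded only under the stated complexity assumptions, and they concern the worst case. For constant $\lambda$, condition (1) forces a field of size $2^{\Omega(m)}$, so our reduction is no longer polynomial. We do not know whether DETECT$(2)$ is P-complete under logarithmic-space reductions.
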